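\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Sharp computational limits for approximating and recovering\\ sparse probability measures}
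\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what polynomial time can achieve for $\ell_0$-regularized least squares on the probability simplex. Sampling $k$ atoms from a solution of the convex relaxation adds at most $L/k$ to the squared residual, where $L$ is the largest squared column norm. We prove that improving this bound by any constant factor is NP-hard, even if an exact solution with $n^{\eps}$ of the $n$ atoms exists and the algorithm may choose any $k\le n^{1-\eps}$. Consequently, the best additive error attainable with regularization parameter $\lambda$ is $\sqrt{2L\lambda}$, including the constant. We also find the threshold for recovering a measure with $s$ atoms, in terms of its restricted growth constant $\mu_k$. The Bregman method of Pan and Yan recovers the measure when $\mu_k>Ls/k$. Under the condition $\mu_k\ge(1-\eps)Ls/k$, no polynomial-time algorithm recovers even an $\eps$ fraction of its mass, unless $\mathrm{NP}=\mathrm{RP}$.
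\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{opt}
F^*=\min_{\x\in\Delta_n}F(\x),\qquad F(\x)=\tfrac12\|\A\x-\bb\|^2+\lambda\|\x\|_0,
\end{equation}
where $\Delta_n=\{\x\in\mathbb{R}^n:\x\ge0,\ \sum_ix_i=1\}$, $\lambda>0$, and $\|\x\|_0$ is the number of atoms (nonzero entries) of $\x$. It is a basic model for sparse long-only portfolios and for hyperspectral unmixing. If $\boldsymbol{a}_1,\dots,\boldsymbol{a}_n$ are the columns of $\A$, its natural scale is
\[
L=\max_i\|\boldsymbol{a}_i\|^2=\max_{i,j}|(\A^\top\A)_{ij}|.
\]

The $\ell_1$ norm is constant on $\Delta_n$, so sparsity has to be promoted in other ways. Proposals include sparse projections~\cite{kbck}, the inverse $\ell_\infty$ norm~\cite{pec}, and other nonconvex penalties~\cite{lrs,xb}. Pan and Yan~\cite{py} keep the $\ell_0$ term and apply the Bregman proximal gradient (BPG) method with the entropy kernel. They solve each subproblem exactly and prove convergence to a local minimizer, with no coherence or restricted isometry assumption. Two questions remain. How close to $F^*$ can an efficient method come? And under what condition can it recover the measure that generated the data?

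A classical baseline for the first question is Maurey's sampling argument~\cite{pisier}: solve the convex relaxation and draw $k$ atoms from the solution, at a cost of $L/k$ in the squared residual. Frank--Wolfe and mirror descent give the same order~\cite{cp,mlvw}. The matching lower bounds in these papers concern targets that have no good sparse representation. They leave open whether an algorithm can do better when a very sparse exact representation exists, which is the situation that $\ell_0$ methods are designed for.

The known complexity results do not settle this. Sparse regression with signed coefficients is NP-hard~\cite{nat}. Foster, Karloff and Thaler~\cite{fkt} showed that it stays hard with $2^{\log^{1-\eps}n}$ times more columns and a nonzero residual, unless NP has randomized quasipolynomial-time algorithms. They reach a factor $n^{\Omega(1)}$ under a version of the projection games conjecture. Bhattiprolu~\cite{bha} obtained the factor $2^{\log^{1-\eps}n}$ for the $\ell_2/\ell_1$ ratio on a subspace, and Song obtained $n^{1-\eps}$ for the closest codeword problem over $\F_2$ (see~\cite{gao}). None of these results compares the residual with $L/k$. On the second question, Zhang, Wainwright and Jordan~\cite{zwj} showed that the risk of efficient sparse estimators must depend on a restricted eigenvalue. Lin, Mirrokni and Woodruff~\cite{lmw} showed, under a small-set expansion hypothesis, that the support must grow almost linearly with the restricted condition number. These bounds give orders of growth rather than a threshold.

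This paper answers both questions with sharp constants. Our main result, Theorem~\ref{main}, says that for every $\eps>0$ it is NP-hard to distinguish two cases:
\begin{itemize}
\item some nonempty set of at most $n^{\eps}$ columns of $\A$ sums to zero;
\item for every $k\le n^{1-\eps}$, every convex combination of $k$ columns has squared norm at least $(1-\eps)L/k$.
\end{itemize}
Thus sampling is optimal over essentially the whole range of $k$, and the best polynomial-time guarantee for~\eqref{opt} is $F^*+\sqrt{2L\lambda}$ (Corollary~\ref{gap}). For recovery we prove an all-or-nothing transition at $\mu_k=Ls/k$, where $\mu_k$ measures how well the true $s$-sparse measure is separated from measures with at most $k-s$ further atoms. Above the threshold, the algorithm of~\cite{py} finds the measure (Proposition~\ref{easy}). Just below it, finding a constant fraction of its mass is NP-hard under randomized reductions (Theorem~\ref{recovery}).

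The new contributions are the two hardness theorems. The positive results adapt known arguments: Proposition~\ref{maurey} is Maurey's, and its use for recovery follows Oliveira~\cite{oli} and Lecu\'e and Mendelson~\cite{lm}. Our reductions use local distributions~\cite{sa}, hash trees~\cite{merkle}, lossless expanders~\cite{guv}, and low-degree extensions~\cite{bfls}. The two-level design of the first reduction is modeled on proof composition~\cite{as}. Decoding short lists to a witness is in the spirit of~\cite{bk} and of the recent work on codes cited above, and our replication of columns plays the role of Feige's partition systems~\cite{feige}.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\x_S$ for the restriction of $\x$ to $S$. Measures are nonnegative, and $|\nu|$ is the total mass of $\nu$. An average $\E$ over a finite set is uniform unless weights are specified. Inputs to algorithms are rational.

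\section{The Polynomial-Time Guarantees}

Subsection~\ref{sec:maurey} gives the guarantee for~\eqref{opt}, and Subsection~\ref{sec:bpg} gives the one for recovery. Section~\ref{sec:red} shows that neither can be improved.

\subsection{Introduction to Maurey's sampling}\label{sec:maurey}

\begin{proposition}\label{maurey}
A point $\hat\x\in\Delta_n$ with $F(\hat\x)\le F^*+\sqrt{2L\lambda}$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
We may assume $L>0$. Compute a minimizer $\x$ of $\|\A\x-\bb\|^2$ over $\Delta_n$ by convex quadratic programming, and let $k=\lceil\sqrt{L/(2\lambda)}\,\rceil$. The empirical measure $\hat\x$ of $k$ independent draws from $\x$ satisfies
\begin{equation}\label{variance}
\E\|\A\hat\x-\bb\|^2=\|\A\x-\bb\|^2+\frac1k\Big(\sum_ix_i\|\boldsymbol{a}_i\|^2-\|\A\x\|^2\Big)\le\|\A\x-\bb\|^2+\frac Lk .
\end{equation}
If $k<n$, the method of conditional expectations finds an outcome that meets this bound. If $k\ge n$, take $\hat\x=\x$. The claim follows from $L/(2k)+\lambda k\le\sqrt{2L\lambda}+\lambda$ and $F^*\ge\frac12\|\A\x-\bb\|^2+\lambda$.
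\end{proof}

\subsection{Applying BPG to recovery}\label{sec:bpg}

\begin{definition}\label{growth}
Let $\x^*\in\Delta_n$ have support $S$ of size $s$, and let $k>s$. The restricted growth constant $\mu_k$ is the largest $\mu\le L$ such that $\|\A(\x-\x^*)\|^2\ge\mu\|\x-\x^*\|^2$ for all $\x\in\Delta_n$ with $|\supp(\x)\cup S|\le k$.
\end{definition}

The constant $\mu_k$ is at least the smallest $k$-sparse eigenvalue of $\A^\top\A$. Exhaustive search recovers $\x^*$ from $\A\x^*$ whenever $\mu_{2s}>0$.

We recall the iteration of~\cite{py}. Fix $0<\alpha<1/L$ and put $\tau=e^{\alpha\lambda}-1$. From $\x^j$, an entropic BPG step of size $\alpha$ produces $\y\in\Delta_n$ with $\supp(\y)=\supp(\x^j)$ and $\|\A\y-\bb\|\le\|\A\x^j-\bb\|$. Sort its entries as $y_{(1)}\ge\dots\ge y_{(n)}\ge y_{(n+1)}:=0$, and let $d$ be the first index with $y_{(d+1)}<\tau\sum_{i\le d}y_{(i)}$. Then $\x^{j+1}$ is obtained by keeping the $d$ largest entries and renormalizing.

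\begin{proposition}\label{easy}
Suppose $\mu_k>Ls/k$, and let $R^2=4sL(k-s)/(k\mu_k-sL)$. Then
\begin{equation}\label{errorbound}
\|\x-\x^*\|_1\le R\,\|\A(\x-\x^*)\|/\sqrt L\qquad\text{for all }\x\in\Delta_n .
\end{equation}
In particular, linear programming recovers $\x^*$ from $\A\x^*$. Suppose also that $\tau\le\frac12\min_{i\in S}x_i^*$, and that $\|\A\x^*-\bb\|$ and $\|\A\x^0-\bb\|$ are at most $\eta=\tau\sqrt L/(8R^2)$. Then $\supp(\x^j)=S$ for all $j\ge1$, and $\x^j\to\x^*$ if $\bb=\A\x^*$.
\end{proposition}

\begin{proof}
Let $\z=\x-\x^*$, and let $\theta$ be the mass of $\x$ outside $S$. The entries of $\z$ sum to zero, so $\theta\le\sqrt s\,\|\z_S\|$ and $\|\z\|_1\le2\sqrt s\,\|\z_S\|$. Form $\hat\z$ by replacing $\z_{S^c}$ with $\theta$ times the empirical measure of $k-s$ draws from $\z_{S^c}/\theta$ (if $\theta=0$, let $\hat\z=\z$). Definition~\ref{growth} applies to $\x^*+\hat\z$. As in~\eqref{variance},
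\[
\|\A\z\|^2+\frac{L\theta^2}{k-s}\ge\E\|\A\hat\z\|^2\ge\mu_k\Big(\|\z_S\|^2+\frac{\theta^2}{k-s}\Big).
\]
Hence $\|\A\z\|^2\ge\frac{k\mu_k-sL}{k-s}\|\z_S\|^2$, which gives~\eqref{errorbound}. Note that $R\ge2$.

If $\y\in\Delta_n$ has residual $\|\A\y-\bb\|\le3R\eta$, then $\|\y-\x^*\|_1\le4R^2\eta/\sqrt L=\tau/2$. Its entries on $S$ exceed $\tau$, and its mass outside $S$ is at most $\tau/4\le1/8$. So the sorting rule keeps exactly $S$. The first $\y$ has residual at most $\eta$, and
\[
\|\x^1-\y\|_1=2\|\y_{S^c}\|_1\le\|\y-\x^*\|_1\le2R\eta/\sqrt L .
\]
Thus $\x^1$ has residual at most $3R\eta$. By induction, later steps remove nothing and do not increase the residual. By~\cite[Theorem 4]{py}, the iterates converge to a least squares solution among the measures supported on $S$. Without noise this is $\x^*$, by~\eqref{errorbound}.
\end{proof}

\begin{remark}
If the noise is at most $\eta/2$, then $O(\log n/(\alpha\eta^2))$ plain BPG steps from the uniform vector give a suitable $\x^0$~\cite{bbt}.
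\end{remark}

\section{The Proposed Reductions}\label{sec:red}

Subsection~\ref{sec:matrix} turns a system of constraints into a matrix. Its columns come in large groups, each close to the vertex set of a centered regular simplex. A convex combination can beat $L/k$ only by putting substantial mass on few groups. Subsections~\ref{sec:hash} and~\ref{sec:trees} construct a system in which such concentration yields a good labeling of a label cover instance. We prove the main theorem in Subsection~\ref{sec:main} and treat recovery in Subsection~\ref{sec:rec}.

\subsection{From constraints to matrices}\label{sec:matrix}

A \emph{system} is a finite set $\V$ of variables with finite alphabets, together with constraints on at most three variables each. For $T\subseteq\V$, let $\Omega_T$ be the set of assignments to $T$ that satisfy every constraint whose variables lie in $T$. The set $\Omega_\emptyset$ has one element.

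\begin{definition}
A local family with error $\zeta$ consists of measures $p_T$ on $\Omega_T$, for $|T|\le4$, such that for $T\subseteq T'$ the marginal of $p_{T'}$ on $T$ is within $\ell_1$ distance $\zeta$ of $p_T$. Its mass is $|p_\emptyset|$.
\end{definition}

We write $\Pr[E]=p_T(E)$, where $T$ is the set of variables named in the event $E$. Evaluating $E$ in a larger set changes this number by at most $\zeta$. No joint measure on all variables is assumed.

A value $a$ of a variable $Z$ is \emph{decisive} for $W\subseteq\V$ if $\Pr[Z=a]>16\zeta$ and some assignment $\psi$ to $W$ satisfies
\[
\Pr[Z=a,\ X\ne\psi(X)]\le\tfrac14\Pr[Z=a]\qquad\text{for all }X\in W .
\]

\begin{lemma}\label{decisive}
In this situation $\psi\in\Omega_W$, and $\Pr[Z=a,\ X=\psi(X)]\ge\frac12\Pr[Z=a]$ for all $X\in W$.
\end{lemma}

\begin{proof}
Let $\pi_a=\Pr[Z=a]$, and take a constraint on $X_1,X_2,X_3\in W$. Under $p_{\{Z,X_1,X_2,X_3\}}$, the event that $Z=a$ and all $X_i=\psi(X_i)$ has measure at least $\pi_a-\zeta-3(\pi_a/4+\zeta)>0$. So $\psi$ satisfies the constraint. The second claim follows from $\pi_a-\zeta-\pi_a/4\ge\pi_a/2$.
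\end{proof}

Fix $r\ge4$, and let $\T$ consist of all subsets of $\V$ of size at most $r$. Choose positive integers $D$ and $w_T$ for $T\in\T$. Put $s_0=\sum_Tw_T$ and $s=Ds_0$, and let $\E_T$ be the average with weights $w_T/s_0$.

A \emph{label} is a pair $(T,\sigma)$ with $T\in\T$ and $\sigma\in\Omega_T$. Each label receives $w_TD$ coordinates, called its \emph{copies}, and $n$ is the total number of coordinates. For $\x\in\mathbb{R}^n$, let $\bar\x$ be obtained by averaging $\x$ over the copies of each label, and let $p_T(\sigma)$ be $s$ times this average. The copies of $(T,\sigma)$ then have total mass $(w_T/s_0)\,p_T(\sigma)$. Let $\B\p$ be the vector with entries
\[
(\B\p)_{T,T',\sigma}=p_T(\sigma)-\sum_{\sigma'\in\Omega_{T'}:\ \sigma'|_T=\sigma}p_{T'}(\sigma'),\qquad T\subsetneq T'\in\T,\quad\sigma\in\Omega_T .
\]
We define $\A$ as the linear map $\x\mapsto(\x-\bar\x,\ s_0^{-2}\B\p)$. With $\omega=\|\B\p\|$,
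\begin{equation}\label{matrix}
\|\A\x\|^2=\|\x-\bar\x\|^2+s_0^{-4}\omega^2 .
\end{equation}

\begin{lemma}\label{basic}
We have $L\le1+1/s_0$. For $\x\in\Delta_n$, every $|p_T|$ is within $2\omega$ of $1$. If the system has a solution, the uniform measure $\x^*$ on the $s$ copies of its restrictions satisfies $\A\x^*=0$.
\end{lemma}

\begin{proof}
For a coordinate vector $\x$ we have $\|\x-\bar\x\|\le1$, and $\B\p$ has at most $|\T|\le s_0$ nonzero entries, each of size at most $s_0$. This bounds $L$. For $\x\in\Delta_n$ we have $\E_T|p_T|=1$, and every $|p_T|$ is within $\omega$ of $|p_\emptyset|$. For $\x^*$ we have $\bar\x^*=\x^*$, and the $p_T$ are consistent unit point masses.
\end{proof}

\subsection{Introduction to lossless hashing}\label{sec:hash}

A family of maps $g_\rho:\mathcal Y\to[Q]$, with keys $\rho\in[q]$, is \emph{$(K,\gamma)$-lossless} if $\E_\rho|g_\rho(\mathcal S)|\ge(1-\gamma)|\mathcal S|$ for all $\mathcal S\subseteq\mathcal Y$ of size at most $K$. The neighbor maps of a lossless expander form such a family. We use the following result of Guruswami, Umans and Vadhan~\cite{guv}.

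\begin{lemma}[\cite{guv}]\label{guv}
Fix $t\ge1$. For an integer $2\le K\le|\mathcal Y|$ and $0<\gamma<1$, there is a $(K,\gamma)$-lossless family with $q=O\big((\log|\mathcal Y|\log K/\gamma)^{t+1}\big)$ keys and a range of size at most $q^2K^{1+1/t}$. It can be evaluated in time polynomial in $\log|\mathcal Y|$ and $\log q$.
\end{lemma}

\begin{lemma}\label{decode}
Let $(g_\rho)$ be $(K,\gamma)$-lossless, and let $\nu$ be a measure on $\mathcal Y$.
\begin{enumerate}
\item[i)] If $\nu$ is supported in a set $\mathcal S$ with $1\le|\mathcal S|\le K$, there are maps $\phi_\rho:[Q]\to\mathcal S$ with
\[
\E_\rho\,\nu\{y:\phi_\rho(g_\rho(y))\ne y\}\le\gamma|\nu| .
\]
\item[ii)] For any sets $\Lambda_\rho\subseteq[Q]$ of size at most $\ell$, where $1\le\ell<\gamma K$, there are a set $\mathcal S$ of size at most $\ell/\gamma$ and maps $\phi_\rho:[Q]\to\mathcal S$ with
\[
\E_\rho\,\nu\{y:g_\rho(y)\in\Lambda_\rho,\ \phi_\rho(g_\rho(y))\ne y\}\le2\gamma|\nu| .
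\]
\end{enumerate}
\end{lemma}

\begin{proof}
For i), let $\phi_\rho$ choose a heaviest preimage in $\mathcal S$ whenever one exists. The correctly decoded mass is $\int_0^\infty|g_\rho(\{y:\nu(y)>u\})|\,du$, whose average is at least $(1-\gamma)|\nu|$.

For ii), let $\mathcal S$ consist of the $y$ such that $g_\rho(y)\in\Lambda_\rho$ for at least a $2\gamma$ fraction of the keys. Any $\mathcal S'\subseteq\mathcal S$ of size at most $K$ satisfies
\[
(1-\gamma)|\mathcal S'|\le\E_\rho|g_\rho(\mathcal S')|\le\ell+(1-2\gamma)|\mathcal S'|,
\]
so $|\mathcal S'|\le\ell/\gamma<K$. Hence $|\mathcal S|\le\ell/\gamma$. If $\mathcal S$ is empty, add any point to it. Apply i) to the restriction of $\nu$ to $\mathcal S$. The points outside $\mathcal S$ contribute at most $2\gamma\,\nu(\mathcal Y\setminus\mathcal S)$.
\end{proof}

\subsection{Applying two hash trees to label cover}\label{sec:trees}

We start from the following form of the PCP and parallel repetition theorems~\cite{almss,raz}. For every $\delta>0$ there is a finite alphabet such that, given a graph with a constraint on the two labels of each edge, it is NP-hard to distinguish whether some labeling satisfies all edges or none satisfies more than a $\delta$ fraction. By repeating all edges equally often, we may assume that there are $N$ edges and at most $N$ vertices, with $N$ as large as needed.

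Fix an integer $t\ge2$ and $0<\delta\le1/2$, and set
\[
M=N^{(2t+4)(10t+13)},\qquad K_0=M^{t-1},\qquad K=M^t,\qquad Q=M^{t+2}.
\]
All variables have alphabet $[Q]$. We begin with one variable per vertex and the edge constraints. A value outside the original alphabet violates every incident edge.

We want variables whose likely values determine a labeling. A binary hash tree with a fresh key at each height would do this, but it has too many key sequences. A wide tree has only polynomially many, but its relations involve too many variables. We therefore use a wide tree, and compress its paths with shallow binary trees.

\emph{The outer tree.} Let $h=\lceil\log_2N\rceil$, and let $m$ be minimal with $h^m\ge N$. After adding isolated vertices, place the vertex variables at the leaves of the complete $h$-ary tree of height $m$. Take a $(K,\delta/m)$-lossless family $G_\rho:[Q]^h\to[Q]$, $\rho\in[q]$. A node of height $j$ has one variable for each key sequence $(\rho_1,\dots,\rho_j)$, defined as follows.

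For a node $v$ of height $j\ge1$, call $c=(v,\rho_1,\dots,\rho_{j-1})$ a \emph{cell}. Its input $Y_c$ is the $h$-tuple of variables of the children of $v$ with keys $(\rho_1,\dots,\rho_{j-1})$. Its results are
\begin{equation}\label{cell}
X_{c,\rho}=G_\rho(Y_c),\qquad\rho\in[q],
\end{equation}
and $X_{c,\rho}$ is the variable of $v$ with keys $(\rho_1,\dots,\rho_{j-1},\rho)$. We enforce~\eqref{cell} by extracting the bits of $Y_c$, running a Boolean circuit, and reassembling the results. This takes $(\log N)^{O(1)}$ steps. Each step is a constraint that defines a new variable as a function of at most two earlier ones. The variables of the cell are its inputs, its intermediate variables, and all $q$ results.

\emph{The inner trees.} For $\brho\in[q]^m$ and an edge $e$, the \emph{view} $W(\brho,e)$ consists of the variables of the cells $(v,\rho_1,\dots,\rho_{j-1})$, where $1\le j\le m$ and $v$ is the ancestor of height $j$ of an endpoint of $e$. There are at most $2m$ such cells. Choose $d=O(\log\log N)$, $d\ge1$, so that every view has at most $2^d$ variables. Let $\gamma=\delta/(2^{d+3}d)$, and take a $(K,\gamma)$-lossless family $g_\kappa:[Q]^2\to[Q]$.

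For each pair $(\brho,e)$, place the variables of its view, with repetitions if needed, at the leaves of a binary tree of height $d$. A node of height $j\ge1$ gets a new variable for each $(\kappa_1,\dots,\kappa_j)$. It is constrained to equal $g_{\kappa_j}$ of the two child variables with keys $(\kappa_1,\dots,\kappa_{j-1})$. The root variables of these trees are the \emph{fingerprints}. They are indexed by $(\brho,e,\kappa_1,\dots,\kappa_d)$.

For large $N$, Lemma~\ref{guv} provides both families with $(\log N)^{O(1)}$ keys, and their ranges fit in $[Q]$. It gives $q\le h^{5(t+1)}$, so $q^m\le N^{10(t+1)}$ because $h^m\le N^2$. Each inner tree has $N^{o(1)}$ variables, and $\gamma^{-d}=N^{o(1)}$. Therefore
\begin{equation}\label{sizes}
|\V|\le N^{10t+13},\qquad|\V|^{2t+4}\le M,\qquad\gamma^{-d}<M .
\end{equation}
A labeling that satisfies all edges extends to a solution of the system. In the rest of this subsection, we assume that no labeling satisfies more than a $\delta$ fraction of the edges.

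\begin{lemma}\label{spread}
\textbf{(Fingerprints are spread)} For every local family with mass $\pi$ and error $\zeta$, and every $\Lambda\subseteq[Q]$ with $|\Lambda|\le K_0$, a random fingerprint $Z$ satisfies
\[
\E_Z\Pr[Z\in\Lambda]\le11\delta\pi+O(Q\zeta).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a fingerprint in $\Lambda$ determines its view.} Fix a view $W$ and a leaf $X$ of its inner tree. For given inner keys, let $Z=V_d,V_{d-1},\dots,V_0=X$ be the variables on the path from the root to this leaf. We define sets $\Lambda_j$ and maps $\phi_j:[Q]\to\Lambda_{j-1}$, where $\Lambda_j$ and $\phi_j$ depend only on $\kappa_1,\dots,\kappa_j$.

Start with $\Lambda_d=\Lambda$. For fixed $\kappa_1,\dots,\kappa_{j-1}$, the local measure of the two children of $V_j$ does not depend on $\kappa_j$. Apply Lemma~\ref{decode}~ii) to this measure and the sets $\Lambda_j$, and project the resulting set and decoders to the child $V_{j-1}$. This defines $\Lambda_{j-1}$ and $\phi_j$. The lemma applies at every height because $K_0\gamma^{-d}<K$. Passing through the set formed by $V_j$ and its children, we obtain
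\[
\E_{\kappa_j}\Pr[V_j\in\Lambda_j,\ V_{j-1}\ne\phi_j(V_j)]\le2\gamma\pi+O(\zeta).
\]
Let $\chi_j=\phi_{j+1}\circ\dots\circ\phi_d$, which maps $\Lambda$ into $\Lambda_j$. A union bound in $\{Z,V_j,V_{j-1}\}$ gives
\[
\Pr[Z\in\Lambda,\ V_{j-1}\ne\chi_{j-1}(Z)]\le\Pr[Z\in\Lambda,\ V_j\ne\chi_j(Z)]+\Pr[V_j\in\Lambda_j,\ V_{j-1}\ne\phi_j(V_j)]+3\zeta .
\]
Write $\chi_X=\chi_0$. Summing over $j$, the average of $\Pr[Z\in\Lambda,\ X\ne\chi_X(Z)]$ over the inner keys is at most $2d\gamma\pi+O(d\zeta)$.

If $a\in\Lambda$ is not decisive for $W$, then either $\Pr[Z=a]\le16\zeta$, or $\Pr[Z=a]<4\Pr[Z=a,\ X\ne\chi_X(a)]$ for some $X\in W$. The average total mass of such values is therefore at most
\begin{equation}\label{step1}
2^{d+3}d\gamma\pi+O(Q\zeta)=\delta\pi+O(Q\zeta).
\end{equation}

\emph{Step 2: each cell has decoders that serve all views.} Let $Z$ be a fingerprint with view $W$. For each decisive $a\in\Lambda$, place mass $\Pr[Z=a]$ on a corresponding assignment $\psi$. By Lemma~\ref{decisive}, this defines a measure $\nu_Z$ on $\Omega_W$, and
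\begin{equation}\label{dominate}
\nu_Z\{X=b\}\le\bar p_X(b):=2(\Pr[X=b]+\zeta)\qquad(X\in W,\ b\in[Q]).
\end{equation}
The measure $\bar p_X$ does not depend on $Z$, and its mass is at most $\bar\pi:=2\pi+2(Q+1)\zeta$.

For a cell $c$, let $\mathcal S_c$ be the set of values of $Y_c$ on the supports of all $\nu_Z$ whose views include $c$. Then $|\mathcal S_c|\le|\V|K_0\le K$. Define a measure on $\mathcal S_c$ by
\[
\nu_c(y)=\min_{\rho\in[q]}\ \bar p_{X_{c,\rho}}(G_\rho(y)).
\]
A view that includes $c$ contains all its results, so~\eqref{cell} and~\eqref{dominate} give $\nu_Z\{Y_c=y\}\le\nu_c(y)$.

Let $\phi_{c,\rho}$ be the decoders of Lemma~\ref{decode}~i) for $\nu_c$ (arbitrary if $\mathcal S_c$ is empty). Let $\mathcal E_{c,\rho}$ be the set of $y\in\mathcal S_c$ with $\phi_{c,\rho}(G_\rho(y))\ne y$. The map $G_\rho$ is injective on $\mathcal S_c\setminus\mathcal E_{c,\rho}$, so this set has $\nu_c$-mass at most $\bar\pi$. Averaging over $\rho$ gives $(1-\delta/m)|\nu_c|\le\bar\pi$. Hence
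\begin{equation}\label{step2}
\E_\rho\,\nu_c(\mathcal E_{c,\rho})\le2\delta\bar\pi/m .
\end{equation}

\emph{Step 3: the outer root determines a labeling.} Fix $\brho$, and let $U$ be the root variable of the outer tree with these keys. Starting from a value $b$ of $U$, apply the decoders $\phi_{c,\rho_j}$ down the whole outer tree. The result is a labeling $\sigma_{\brho,b}$ of all vertices, and it does not depend on any edge.

Let $Z$ have view $W(\brho,e)$, and let $\psi$ lie in the support of $\nu_Z$. Suppose that $\psi(Y_c)\notin\mathcal E_{c,\rho_{j(c)}}$ for every cell $c$ of the view, where $j(c)$ is its height. Then decoding from $b=\psi(U)$ reproduces $\psi$ along both paths, so $\sigma_{\brho,b}$ satisfies $e$. Consequently
\[
|\nu_Z|\le\sum_c\nu_c(\mathcal E_{c,\rho_{j(c)}})+\sum_b\bar p_U(b)\,\mathbf 1[\sigma_{\brho,b}\text{ satisfies }e].
\]
The cells of height $j$ are determined by $e,\rho_1,\dots,\rho_{j-1}$. So~\eqref{step2} bounds the average of the first sum by $4\delta\bar\pi$. The average of the second sum over $e$ is at most $\delta\bar\pi$. Adding~\eqref{step1} completes the proof.
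\end{proof}

We now pass to $t$ fingerprints. Take $r=t+3$ in Subsection~\ref{sec:matrix}, let $p_T$ and $\omega$ come from a point $\x\in\Delta_n$, and use the notation $\Pr$ for all sets in $\T$.

\begin{lemma}\label{product}
If $\Lambda\subseteq[Q]^t$ and $|\Lambda|\le K_0^t$, then independent random fingerprints satisfy
\[
\E\Pr[(Z_1,\dots,Z_t)\in\Lambda]\le11t\delta+O\big(tQ^3\sqrt{|\Lambda|}\,\omega\big).
\]
\end{lemma}

\begin{proof}
Assume $\Lambda\ne\emptyset$. For a prefix $a$ of a word in $\Lambda$, let $\#(a)$ count the words of $\Lambda$ that begin with $a$. The set $\Lambda(a)=\{b:\#(ab)\ge\#(a)/K_0\}$ has at most $K_0$ elements. Every word of $\Lambda$ has a prefix $ab$ with $b\in\Lambda(a)$, since otherwise $1<|\Lambda|/K_0^t$.

Let $E_i$ be the event that $(Z_1,\dots,Z_{i-1})$ equals a prefix $a$ and $Z_i\in\Lambda(a)$. It consists of at most $|\Lambda|$ assignments to $\{Z_1,\dots,Z_i\}$. By the Cauchy--Schwarz inequality,
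\[
\Pr[(Z_1,\dots,Z_t)\in\Lambda]\le\sum_{i=1}^t\Big(\Pr[E_i]+\sqrt{|\Lambda|}\,\omega\Big).
\]
Fix $Z_1,\dots,Z_{i-1}$, and let $P$ be their set. Prefixes that do not define an element of $\Omega_P$ contribute nothing. For any other prefix $a$ and any $|T|\le4$, restrict $p_{T\cup P}$ to the event $P=a$ and take its marginal on $T$. These measures form a local family with mass $p_P(a)$.

Let $\omega_a$ be the Euclidean norm of the entries $(\B\p)_{T,T',\sigma}$ with $P\subseteq T$ and $\sigma|_P=a$. Each comparison of marginals in the new family involves at most $Q^4$ of these entries, so its error is at most $Q^2\omega_a$. Since $\sum_a\omega_a^2\le\omega^2$, Lemmas~\ref{spread} and~\ref{basic} give
\[
\E_{Z_i}\Pr[E_i]\le\sum_a\big(11\delta\,p_P(a)+O(Q^3\omega_a)\big)\le11\delta(1+2\omega)+O\big(Q^3\sqrt{|\Lambda|}\,\omega\big).\qedhere
\]
\end{proof}

\subsection{Hardness analysis of problem~\eqref{opt}}\label{sec:main}

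\begin{theorem}\label{main}
\textbf{(Sampling is optimal)} For every $\eps>0$, given a rational matrix $\A$ with $n$ columns, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item[i)] $\A\x^*=0$ for some $\x^*\in\Delta_n$ that is uniform on at most $n^\eps$ atoms;
\item[ii)] $\|\A\x\|^2\ge(1-\eps)L/\|\x\|_0$ for every $\x\in\Delta_n$ with $\|\x\|_0\le n^{1-\eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove the statement with $8\eps$ in place of $\eps$, for rational $\eps<1/8$. Use the system of Subsection~\ref{sec:trees} with $t=\lceil19/\eps\rceil$ and $\delta=\eps/(11t)$. Build $\A$ with $r=t+3$, $D=Q^{12}$, and
\[
w_T=1+\lceil|\T|/\eps\rceil\cdot\#\{\text{$t$-tuples of fingerprints with underlying set }T\}.
\]
With these weights, $T$ is the underlying set of a random $t$-tuple, apart from an event of probability at most $\eps$. The construction takes polynomial time.

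For large $N$, \eqref{sizes} gives $s_0\le|\V|^{2t+4}\le Q$. Hence $s\le Q^{13}$ and $n\le sQ^{t+3}\le Q^{t+16}$. No constraint involves only fingerprints, so $n\ge Q^t$. It follows that
\[
s\le n^{13/t}\le n^\eps,\qquad K_0^t\ge Q^{t-3}\ge n^{1-19/t}\ge n^{1-\eps}.
\]
If some labeling satisfies all edges, Lemma~\ref{basic} gives i).

Suppose that no labeling satisfies more than a $\delta$ fraction. Let $\x\in\Delta_n$ have $k\le K_0^t$ atoms. We show that $\|\A\x\|^2\ge(1-7\eps)/k$, which is enough because $L\le1+1/s_0$. By~\eqref{matrix}, we may assume $\omega\le s_0^2/\sqrt k$.

Let $\mathcal L$ be the set of labels with more than $\eps D$ nonzero copies. Then $|\mathcal L|\le k/(\eps D)$, and
\begin{equation}\label{small}
\sqrt{|\mathcal L|}\,\omega\le s_0^2/\sqrt{\eps D}\le Q^{-4}/\sqrt\eps .
\end{equation}
We claim that the copies of these labels have total mass at most $3\eps$. Assume $\mathcal L\ne\emptyset$, so that~\eqref{small} also bounds $\omega$. Let $\Lambda$ consist of the words $(\sigma(Z_1),\dots,\sigma(Z_t))$, where $(T,\sigma)\in\mathcal L$ and $(Z_1,\dots,Z_t)$ is a tuple of fingerprints with underlying set $T$. Then $|\Lambda|\le t^t|\mathcal L|\le K_0^t$. By Lemmas~\ref{basic} and~\ref{product}, the mass in question is at most
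\[
\eps(1+2\omega)+\E\Pr[(Z_1,\dots,Z_t)\in\Lambda]\le2\eps+O_\eps(1/Q)\le3\eps .
\]
For a label $(T,\sigma)\notin\mathcal L$, let $\z$ be the part of $\x$ on its copies. It has at most $\eps D$ nonzero entries, so
\[
\|\z-\bar\z\|^2=\|\z\|^2-\frac{\|\z\|_1^2}{w_TD}\ge(1-\eps)\|\z\|^2 .
\]
These parts have total mass at least $1-3\eps$ on at most $k$ atoms. Therefore
\[
\|\A\x\|^2\ge\|\x-\bar\x\|^2\ge\frac{(1-\eps)(1-3\eps)^2}{k}\ge\frac{1-7\eps}{k}.\qedhere
\]
\end{proof}

\begin{corollary}\label{gap}
Fix $\eps\in(0,1)$ and a rational $a\in(0,2)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns $\x\in\Delta_n$ with
\[
F(\x)\le F^*+(1-\eps)\sqrt{2L\lambda},
\]
even on instances with $n^{-a}\le\lambda/L\le2n^{-a}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} with $\eps'<\min\{\eps/2,\,a/2,\,1-a/2\}$ and large $n$. Take $\bb=0$ and a rational $\lambda$ in the stated range. In case i), $F^*\le\lambda n^{\eps'}=o(\sqrt{L\lambda})$. In case ii), a point with $k\le n^{1-\eps'}$ atoms has
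\[
F(\x)\ge\frac{(1-\eps')L}{2k}+\lambda k\ge(1-\eps/2)\sqrt{2L\lambda},
\]
and any other point has $F(\x)\ge\lambda n^{1-\eps'}\ge\sqrt{2L\lambda}$. The value returned by the algorithm would separate the two cases.
\end{proof}

\begin{remark}
Read $\A^\top\A$ as the covariance matrix of $n$ assets. Even if a riskless long-only portfolio of $n^\eps$ assets exists, it is NP-hard to find one with $k\le n^{1-\eps}$ assets whose variance is a constant factor below $L/k$. This is the variance of an equally weighted portfolio of $k$ uncorrelated assets of variance $L$.
\end{remark}

\subsection{Hardness analysis of recovery}\label{sec:rec}

Theorem~\ref{main} does not say that the sparse solution is identifiable. To match Proposition~\ref{easy}, we need a system that remains rigid around its solution.

Let $\varphi$ be a 3CNF formula with at most $N$ variables, and let $\beta>0$ be a small constant. In this subsection $h=\lceil\sqrt{\log_2N}\,\rceil$, $m$ is minimal with $h^m\ge N$, and $q$ is the least prime with $q\ge mh/\beta$. Both $q^m$ and $q^h$ are polynomial in $N$.

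The system has a \emph{point variable} $X_u\in\F_q$ for each $u\in\F_q^m$. For each axis-parallel line $\ell$, it has a variable $X_\ell$ whose values are the polynomials of degree less than $h$ on $\ell$. We require $X_u=X_\ell(u)$ for $u\in\ell$. The variables of $\varphi$ are placed at points of the grid $\{0,\dots,h-1\}^m$, where they must be Boolean and satisfy the clauses. Unused grid points must have value $0$. By interpolation in each coordinate, solutions of this system correspond bijectively to satisfying assignments of $\varphi$.

Build $\A$ with $r=4$, with $w_T=\lceil|\T|/\beta\rceil$ when $T=\{X_u\}$, and with $w_T=1$ otherwise. The sets of the second kind have total probability at most $\beta$ under $\E_T$.

\begin{lemma}\label{rigid}
\textbf{(Rigidity)} There are an absolute constant $c_0$ and a polynomially bounded choice of $D$ with the following property. Suppose $\varphi$ has exactly one satisfying assignment, and let $\x^*$ be as in Lemma~\ref{basic}. If $\x\in\Delta_n$ has mass $\theta$ outside $\supp(\x^*)$, then
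\begin{equation}\label{rigidity}
\|\x-(1-\theta)\x^*\|^2\le\|\A\x\|^2+c_0\beta\theta^2/s .
\end{equation}
\end{lemma}

\begin{proof}
The measures $p_T$ form a local family with error $\zeta=q^{2h}\omega$. Call a value or assignment \emph{false} if it differs from the solution. Let $\theta_T$ be the false mass of $p_T$, and let $p_T^*$ be the unit mass at the true assignment. Then $\theta=\E_T\theta_T$, and orthogonality gives
\[
\|\x-(1-\theta)\x^*\|^2=\|\x-\bar\x\|^2+\frac1s\,\E_T\|p_T-(1-\theta)p_T^*\|^2 .
\]
We will prove, with absolute implied constants, that
\begin{equation}\label{goal}
\E_T\|p_T-(1-\theta)p_T^*\|^2=O(\beta\theta^2)+O\big((qm\zeta/\beta)^2\big).
\end{equation}
In view of~\eqref{matrix}, this gives~\eqref{rigidity} once $D$ is a large constant times $s_0^4(q^{2h+1}m/\beta)^2$.

Let $\Theta=\max_{X\in\V}\Pr[X\text{ false}]$. Then $\theta_T\le4(\Theta+\zeta)$, and
\begin{equation}\label{split}
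\|p_T-(1-\theta)p_T^*\|^2\le(|\theta_T-\theta|+2\zeta)^2+\sum_{\sigma\text{ false}}p_T(\sigma)^2=O\big((\Theta+\zeta)^2\big).
\end{equation}
This proves~\eqref{goal} if $\zeta>\beta\Theta/(qm)$. From now on, assume $\zeta\le\beta\Theta/(qm)$.

\emph{Step 1: an averaging inequality.} Fix a point variable $Z$. Consider a function on $\V$ of one of the two forms
\[
g(X)=\Pr[Z\in E,\ X\text{ false}],\qquad g(X)={\Pr}^2[(Z,Z')\in E,\ X\ne X'].
\]
Here ${\Pr}^2$ is the product of two copies of the local measure, and primes mark the second copy. In the second form, $E$ contains only pairs of false values.

For $u\in\ell$, we may evaluate $g(X_u)$ under $p_{\{Z,X_\ell\}}$ by substituting $X_\ell(u)$ for $X_u$. Passing through $\{Z,X_\ell,X_u\}$ shows that this costs at most $\xi$, where $\xi=O(\zeta)$ for the first form and $\xi=O(\zeta\Theta)$ for the second. Distinct polynomials of degree less than $h$ agree at fewer than $h$ points. Thus
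\[
g(X_\ell)\ge g(X_u)-\xi,\qquad\E_{v\in\ell}\,g(X_v)\ge(1-h/q)\,g(X_\ell)-\xi .
\]
Resampling the $m$ coordinates one at a time yields
\begin{equation}\label{average}
\E_{v\in\F_q^m}\,g(X_v)\ge(1-\beta)\,g(X)-2m\xi\qquad\text{for every }X\in\V .
\end{equation}

\emph{Step 2: the false mass is nearly constant.} The first form with $E=\F_q$ gives $\E_v\Pr[X_v\text{ false}]\ge(1-O(\beta))\Theta$. Each term lies in $[0,\Theta]$. By the choice of weights, $\E_T(\theta_T-\Theta)^2=O(\beta\Theta^2)$. For small $\beta$, it follows that
\begin{equation}\label{constant}
\E_T(\theta_T-\theta)^2=O(\beta\Theta^2),\qquad\Theta\le2\theta .
\end{equation}

\emph{Step 3: two copies that share a false value agree almost everywhere.} Apply~\eqref{average} to the first form, with $Z=X=X_u$ and $E$ the set of false values. This gives
\[
\E_v\Pr[X_u\text{ false},\ X_v\text{ true}]=O(\beta\Theta).
\]
Apply it to the second form, with $Z=X=X_v$ and $E$ the set of pairs of distinct false values. This gives
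\[
\E_u{\Pr}^2[X_v,X_v'\text{ distinct and false},\ X_u=X_u']=O(\beta\Theta^2).
\]
If $X_v\ne X_v'$, then either one of them is true or both are false. The two estimates cover these cases, so
\begin{equation}\label{agree}
\E_{u,v}{\Pr}^2[X_u=X_u'\text{ false},\ X_v\ne X_v']=O(\beta\Theta^2).
\end{equation}

\emph{Step 4: the false mass is spread.} Let $a$ be a false value of $Z=X_u$, and put $\pi_a=\Pr[Z=a]$. Use the second form with $E=\{(a,a)\}$. By Lemma~\ref{decisive} and uniqueness of the solution, $a$ is not decisive for $\V$. If $\pi_a>16\zeta$, some variable $X$ therefore satisfies $\Pr[Z=a,\ X\ne b]>\pi_a/4$ for every $b$. Then $g(X)\ge(\pi_a-\zeta)\pi_a/4\ge\pi_a^2/8$, and~\eqref{average} gives
\[
\pi_a^2\le16\,\E_v{\Pr}^2[X_u=X_u'=a,\ X_v\ne X_v']+O(m\zeta\Theta).
\]
This also holds if $\pi_a\le16\zeta$. Sum over the fewer than $q$ false values, average over $u$, and use~\eqref{agree}:
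\[
\E_u\sum_{a\text{ false}}\Pr[X_u=a]^2=O(\beta\Theta^2).
\]
The remaining sets $T$ contribute $O(\beta\Theta^2)$ by~\eqref{split}. Together with~\eqref{split} and~\eqref{constant}, this proves~\eqref{goal}.
\end{proof}

\begin{theorem}\label{recovery}
\textbf{(The recovery threshold is sharp)} Fix $\eps\in(0,1)$ and $C\ge2$. Consider inputs $(\A,\bb,s)$ such that $\bb=\A\x^*$, where $\x^*\in\Delta_n$ is uniform on $s$ atoms and
\[
\mu_k\ge(1-\eps)\,Ls/k\qquad\text{for all }s<k\le Cs .
\]
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns, with probability at least $2/3$ on every such input, a point $\hat\x\in\Delta_n$ with $\sum_i\min\{\hat x_i,x_i^*\}\ge\eps$.
\end{theorem}

\begin{proof}
By the theorem of Valiant and Vazirani~\cite{vv}, it suffices to use such an algorithm to solve formulas $\varphi$ with exactly one satisfying assignment. Choose $\beta$ small enough that $c_0\beta C\le\eps/2$ and $c_0\beta<\eps^2$. Take $\A$ and $\x^*$ from Lemma~\ref{rigid}, so that $\bb=0$.

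We first check the growth condition. Let $\x\in\Delta_n$ have at most $k-s$ atoms outside $\supp(\x^*)$, and put $\z=\x-(1-\theta)\x^*$. Then $\theta^2\le(k-s)\|\z\|^2$, and $\z$ is orthogonal to $\x^*$. Hence
\[
\|\x-\x^*\|^2=\|\z\|^2+\frac{\theta^2}{s}\le\frac ks\|\z\|^2,\qquad\|\A\x\|^2\ge(1-c_0\beta C)\|\z\|^2 .
\]
Since $L\le1+1/s_0$, we get $\mu_k\ge(1-\eps)Ls/k$ for large $N$.

Given a successful output $\hat\x$, define $\boldsymbol u$ by $u_i=\min\{\hat x_i,1/s\}$. Then $\|\boldsymbol u\|^2\le1/s$ and $\langle\boldsymbol u,\x^*\rangle\ge\eps/s$. By~\eqref{rigidity}, every $\x\in\Delta_n$ with $\A\x=0$ satisfies
\[
\langle\boldsymbol u,\x\rangle\le(1-\theta)\langle\boldsymbol u,\x^*\rangle+\frac{\theta\sqrt{c_0\beta}}{s}\le\langle\boldsymbol u,\x^*\rangle-\frac{\theta\,(\eps-\sqrt{c_0\beta})}{s},
\]
and $\theta=0$ forces $\x=\x^*$. So $\x^*$ is the unique maximizer of $\langle\boldsymbol u,\x\rangle$ over this polytope. Linear programming finds it, and its support gives the satisfying assignment.
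\end{proof}

\begin{remark}
In these instances $\mu_{2s}\ge(1-\eps)L/2$, so exhaustive search recovers $\x^*$ stably and the obstacle is purely computational. The constant $\mu_k$ compares $\x^*$ with other probability measures. We do not prove hardness under the stronger promise that all signed $k$-sparse vectors obey the same lower bound.
\end{remark}

\section{Conclusion}

For least squares on the probability simplex, convex relaxation followed by simple rounding is optimal in the worst case. Unless $\mathrm P=\mathrm{NP}$, the sampling error $L/k$ cannot be improved by a constant factor for $k\le n^{1-\eps}$, and $\sqrt{2L\lambda}$ is the best additive guarantee for~\eqref{opt}. Unless $\mathrm{NP}=\mathrm{RP}$, the condition $\mu_k>Ls/k$ under which BPG recovers the measure cannot be weakened by a constant factor. These limits apply in particular to the extensions suggested in~\cite{py}, namely restoring deleted atoms and adapting $\lambda$. It remains open whether the sharp recovery bound stays NP-hard when $k/s$ is a power of $n$, or when $\mu_k$ is replaced by the smallest $k$-sparse eigenvalue.

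\end{document}
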